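# Design-Free Estimation in the Sparse Accelerated Failure Time Model with Unknown Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accelerated failure time (AFT) model with $p$ covariates, at most $K$ nonzero coefficients, and an unknown log-concave error density. The error is independent of the covariates and the censoring time, whose joint distribution is unrestricted. We construct a rank-based estimator whose squared profile Hellinger loss is at most a universal constant times $K\log(np)/n$ with high probability. For every log-concave density, this order is minimax when $\log(np)\asymp\log(p/K)$. The bound gives consistency in fixed dimension under identifiability alone, and it adapts to rates faster or slower than root-$n$. The main tool is a deterministic inequality: a weighted log-rank statistic, although not monotone, dominates a log-likelihood ratio in the direction of the estimation error. It therefore supplies valid cutting planes. Given a crude bound on the scale of the problem, the estimator takes polynomially many real arithmetic operations when $K=p$, or when a polynomial-size list of supports contains the true one. Otherwise it searches over supports.

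## 1 Introduction

The AFT model is the linear model of survival analysis. It relates a failure time $T_i$ to a covariate vector $x_i\in\mathbb R^p$ by

$$\ln T_i=x_i^\top\beta^*+\epsilon_i .$$

If $\zeta_i\in(-\infty,\infty]$ is the logarithm of the censoring time, one observes $x_i$, $Y_i=\min(\ln T_i,\zeta_i)$ and $\delta_i=1\{\ln T_i\le\zeta_i\}$.

Estimators that leave the error law unspecified include those of Buckley and James (1979), weighted log-rank estimators (Prentice, 1978; Tsiatis, 1990; Ying, 1993), and Kaplan–Meier weighted least squares (Stute, 1996). Rank equations are monotone only for special weights such as Gehan's (Fygenson and Ritov, 1994). Other weights are handled by iterating from a consistent starting value (Jin et al., 2003). Zeng and Lin (2007) obtain asymptotic efficiency from a nonconvex smoothed likelihood. This theory rests on regularity conditions for the density, the design and the follow-up.

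For high-dimensional data, Feng, Huang, Jiao and Zhang (2020) combine Stute's criterion with an $\ell_0$ penalty. They aim at an optimal error bound that concerns the computed solution and requires essentially only identifiability. Their analysis, however, also assumes bounded covariates and errors independent of the Kaplan–Meier weights. The latter generally fails, since a large error makes a zero weight more likely. Stute's criterion also needs follow-up that covers the range of the failure times.

We reach this aim for log-concave errors by a different method. The class contains the Weibull, log-normal and log-logistic models, as well as nonregular ones such as the Pareto model. We measure the error of $\beta$ by the Hellinger distance $\mathcal D(\beta)$ from the true law to the nearest AFT law with coefficient $\beta$. Our estimator satisfies

$$\mathcal D^2(\hat\beta)\le C\,\frac{K\log(np)}{n}$$

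with high probability, where $C$ is universal. The error must be independent of $(x,\zeta)$, but there is no moment, eigenvalue, follow-up or further smoothness condition. There is also no term for estimating the error density. This is the censored, semiparametric counterpart of the design-free prediction bound for best subset selection in Gaussian regression.

The closest earlier results concern uncensored data. Compton and Valiant (2025) and Wang and Gao (2026) attain Hellinger two-point rates for location with unknown symmetric log-concave noise, the former up to logarithms. Kao, Xu and Zhang (2024) and Compton and Schramm (2026) obtain adaptive rates for regression with symmetric errors. Feng, Kao, Xu and Samworth (2024) find the asymptotically optimal convex loss. The $\rho$-estimators of Baraud, Birgé and Sart (2017) need no design condition, but their bounds charge for the unknown error density. We know of no earlier bound like the one above for censored data.

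Several devices are borrowed. That weighted log-rank drifts have the right sign under an increasing hazard is an elementary covariance inequality. The ellipsoid method under such a one-point (Minty) condition is studied by Anagnostides et al. (2025). We also use the rank dispersion of Jaeckel (1972), sample compression (Littlestone and Warmuth, 1986), the bounded likelihood contrast of Baraud and Birgé (2018), and median-of-blocks tournaments (Lugosi and Mendelson, 2020). The new steps are the likelihood inequality of Theorem 1 and the reduction of all log-concave laws to polynomially many rank scores at constant cost.

Section 2 defines the loss and Section 3 gives the algorithm. Section 4 states the error bounds, the lower bounds and the support recovery result. Section 5 treats unknown $K$, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 AFT regression and the profile Hellinger loss

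We observe $2n$ i.i.d. subjects, $n\ge2$, and assume the following.

**(C1)** $\epsilon$ is independent of $(x,\zeta)$ and has a log-concave density $f$.

**(C2)** $\|\beta^*\|_0\le K$, where $1\le K\le p$.

The law $\Pi$ of $(x,\zeta)$ is unknown and arbitrary. Any intercept is absorbed in $f$.

Let $P_{\beta,g}$ be the law of $(x,\zeta,Y,\delta)$ under $\Pi$, coefficient $\beta$ and error density $g$. With $d_H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, define

$$\mathcal D(\beta)=\inf_g\, d_H(P_{\beta^*,f},P_{\beta,g}).$$

The infimum is over all densities on $\mathbb R$. Including the partly unobserved $\zeta$ can only increase this distance. In smooth models, $8\mathcal D^2$ is locally the quadratic form of the efficient information. Unlike that form, $\mathcal D$ stays meaningful when the information is zero or infinite.

Let $F$ be the distribution function of $f$, let $S=1-F$, and let $(a_-,a_+)$ be the interior of the support. Write $\lambda=f/S$ for the hazard and $z=F/S$ for the odds. The function $I=f\circ F^{-1}$ is concave, because its derivative is $(\log f)'\circ F^{-1}$. Hence

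$$\lambda(a)=L(z(a)),\qquad L(z)=(1+z)\,I\Big(\frac z{1+z}\Big),\qquad L(0)=0, \tag{1}$$

where $L$ is concave and nonnegative on $[0,\infty)$, and thus nondecreasing. It may jump at zero. Also $z'=(1+z)\lambda$.

## 3 The AFT-RCS algorithm

The algorithm consists of rank cuts and selection (RCS). The first $n$ subjects produce candidates, and the other $n$ choose among them.

Write $e_i(\beta)=Y_i-x_i^\top\beta$, and let $\mathbb R^A$ denote the vectors supported on $A$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Scores.** Put $J=\lceil\log_2n\rceil$. Let $\mathcal L$ consist of the functions $\ell$ on $\{0\}\cup[2^{-J},2^J]$ such that:

- $\ell(0)=0$ and $\ell(2^{-J})=1$;
- $\ell$ is affine on each $[2^k,2^{k+1}]$, $-J\le k<J$;
- the slopes are nonincreasing and lie in $\{0\}\cup\{2^j:-2J\le j\le J\}$.

Then $|\mathcal L|=\binom{5J+1}{2J}\le64n^5$.

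**Cuts.** Fix $A$, $\ell$ and $b\in\mathbb R^A$. Sort the first $n$ subjects by $e_i(b)$, breaking ties by index, and write $(1),\dots,(n)$ for this order. For $0\le i<n$, define the Kaplan–Meier values and their scores by

$$\hat S_i=\prod_{j\le i}\Big(1-\frac{\delta_{(j)}}{n-j+1}\Big),\qquad H_i=\ell(1/\hat S_i-1).$$

The argument of $\ell$ lies in $\{0\}\cup[1/(n-1),n-1]$. The weighted log-rank statistic is

$$U=\sum_{i<n}(H_i-H_{i-1})\sum_{j>i}(x_{(i)}-x_{(j)}). \tag{2}$$

Let $\mathcal M_A\subseteq\mathbb R^A$ be spanned by the restrictions to $A$ of $x_i-x_j$, $i,j\le n$. The *cell* of $b$ is

$$\{b'\in\mathcal M_A:\ e_{(1)}(b')\le\dots\le e_{(n)}(b')\}.$$

A *candidate* is a pair $(v,H)$, where $v$ is a vertex of the cell and

$$H(t)=\sum_{i<n}(H_i-H_{i-1})\,1\{e_{(i)}(v)<t\}. \tag{3}$$

Let $\mathcal C_K^*$ be the set of all candidates, over all $|A|\le K$, $b\in\mathbb R^A$ and $\ell\in\mathcal L$.

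**Lemma 1.** *A vertex $v$ of the cell of $b$ with $\langle U,v-b\rangle\le0$ can be found in polynomially many arithmetic operations. Moreover, $|\mathcal C_K^*|\le(np)^{CK}$.*

**Selection.** Form $N$ disjoint blocks of size $m=\lfloor n/N\rfloor$ from the second half of the sample. For a vector $\beta$, a candidate $(v,H)$ and one block, let $\mathcal R(t)=\{i:e_i(\beta)\ge t\}$ be the risk set in that block. With $0/0=0$, set

$$h_i(t)=\sqrt{H(t+x_i^\top(\beta-v))},\qquad \psi_{ij}=\frac{h_i-h_j}{h_i+h_j},\qquad \bar\psi_i(t)=\frac1{|\mathcal R(t)|}\sum_{j\in\mathcal R(t)}\psi_{ij}(t),$$

$$Z(\beta;v,H)=\sum_i\delta_i\log\big\{1+\bar\psi_i(e_i(\beta))/32\big\}. \tag{4}$$

A large $Z$ means that the candidate predicts which residual at $\beta$ fails next. No such prediction is possible at $\beta^*$. For a list $\mathcal C$ of candidates, define

$$\Psi(\beta)=\max_{(v,H)\in\mathcal C}\ \operatorname*{median}_{\text{blocks}}Z(\beta;v,H).$$

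> **Algorithm 1 (AFT-RCS)**
>
> *Input:* $K$, $N$, a radius $R\ge1$, and a family $\mathcal A$ of supports of size at most $K$.
>
> 1. For each $A\in\mathcal A$ and $\ell\in\mathcal L$, start from the ball of radius $R$ about zero in $\mathbb R^A$. Repeat the following $\lfloor8K^2\log R\rfloor+1$ times.
>    - Let $b$ be the center of the current ellipsoid. Compute $U$ and the vertex $v$ of Lemma 1, and add $(v,H)$ to $\mathcal C$.
>    - If $U$ vanishes on $A$, end this run. Otherwise pass to the smallest ellipsoid containing the half $\{b':\langle U,b'-b\rangle\le0\}$ of the current one.
> 2. Output a stored vector $\hat\beta$ that minimizes $\Psi$.
>
> The *exhaustive version* replaces Step 1 by $\mathcal C=\mathcal C_K^*$ and needs neither $R$ nor $\mathcal A$.

Algorithm 1 uses $|\mathcal A|^2\operatorname{poly}(n,K,\log R)$ real arithmetic operations, including square roots. For $K=p$, a single support suffices. The exhaustive version uses $(np)^{O(K)}$ operations.

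## 4 Theoretical properties

We begin with a deterministic inequality. Write $e_i^*=e_i(\beta^*)$. We use throughout that $e_i^*<a_+$, and that $e_i^*>a_-$ for failures. Both hold almost surely.

**Theorem 1.** *Assume (1). Let $\tilde L\ge0$ be concave on $[0,\infty)$, with $\tilde L(0)=0$ and $L-\tilde L$ nondecreasing. Put $\tilde\lambda=\tilde L\circ z$ and $\rho=\lambda-\tilde\lambda$. For any $v$, label the subjects so that $e_i=e_i(v)$ is nondecreasing, and put $u_i=x_i^\top(v-\beta^*)$. Form (2) and (3) with this order and $\ell=\tilde L$. Then*

$$\langle U,v-\beta^*\rangle\ \ge\ \sum_{i<n}\delta_i\log\frac{\lambda(e_i^*)}{\rho(e_i^*)+H_i}+\sum_{i\le n}\int_{-\infty}^{e_i}\{H(t)-\tilde\lambda(t+u_i)\}\,dt. \tag{5}$$

Take $\tilde L=L$. Up to boundary terms and the shift from $H_i$ to $H_{i-1}$, the right side is a log-likelihood ratio. It compares the truth with a model in which all residuals at $v$ share the hazard $H$. Thus $U$ behaves towards $\beta^*$ like the gradient of a convex negative log-likelihood.

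Let $\mathcal G$ be the event that some $A\in\mathcal A$ contains $\operatorname{supp}(\beta^*)$ and

$$R\ge\max\Big\{\|\beta^*\|_2+1,\ 2n^2\|f\|_\infty\max_{i\le n}\|x_i\|_2\Big\}.$$

Both $\mathcal A$ and $R$ may depend on the data. For the exhaustive version, $\mathcal G$ is the whole sample space.

**Theorem 2.** *There are universal constants $C_0,C,c>0$ with the following property. If (C1) and (C2) hold and $C_0K\log(np)\le N\le n$, then*

$$P\big(\mathcal G\cap\{\mathcal D^2(\hat\beta)>CN/n\}\big)\le Ce^{-cN}.$$

*In particular, the exhaustive version with $N=\lceil C_0K\log(np)\rceil$ satisfies*

$$\mathcal D^2(\hat\beta)\le CK\log(np)/n \tag{6}$$

*with probability at least $1-C(np)^{-K}$.*

If $C_0K\log(np)>n$, then (6) is trivial because $\mathcal D\le1$. The radius $R$ affects only the running time. The family $\mathcal A$ may come from any screening method, such as a lasso or AFT-SDAR path.

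**Remark 1.** The proof gives two further conclusions.

(a) For every error density, log-concave or not, $P(\Psi(\beta^*)>3)\le e^{-N/10}$. Under (C1) and (C2), every fixed $\beta$ with $\mathcal D^2(\beta)>CN/n$ has $P(\mathcal G\cap\{\Psi(\beta)\le3\})\le Ce^{-cN}$. Thus $\{\Psi\le3\}$ is a finite-sample confidence set in the full semiparametric model.

(b) Theorem 2 remains true if the data come from any law within $\chi^2$-divergence $cN/n$ of $P_{\beta^*,f}$.

The next result gives a lower bound at each instance and a minimax lower bound.

**Theorem 3.** *Assume (C1).*

*(a) If $\mathcal D^2(\beta)<1/(16n)$, there is a density $g$, not necessarily log-concave, with the following property. For every seminorm, every estimator has error at least $\|\beta-\beta^*\|/2$ with probability at least $1/4$ under one of $P_{\beta^*,f}$ and $P_{\beta,g}$.*

*(b) For every log-concave $f$ and $p\ge CK$, there is a law $\Pi$ such that every estimator, even one that knows $f$ and $\Pi$, satisfies*

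$$\sup_{\|\beta^*\|_0\le K}P\Big(\mathcal D^2(\hat\beta)\ge c\min\Big\{1,\frac{K\log(p/K)}n\Big\}\Big)\ge\frac12 .$$

For a seminorm, consider the modulus

$$\Omega(\eta)=\sup\{\|\beta-\beta^*\|:\ \|\beta\|_0\le K,\ \mathcal D^2(\beta)\le\eta\}.$$

Part (a) is a two-point lower bound of order $\Omega(c/n)$. By (6), one estimator has error at most $\Omega(CK\log(np)/n)$ for all seminorms at once.

We next relate $\mathcal D$ to Euclidean error. Put $\zeta^*=\zeta-x^\top\beta^*$, and let a prime denote an independent copy.

**Theorem 4.** *Assume (C1) and (C2).*

*(a) Suppose $P(\delta=1)>0$, and no pair $(\beta,g)$ with $0<\|\beta-\beta^*\|_0\le2K$ gives the true law of the data. Then, for each $\varepsilon>0$,*

$$\inf\{\mathcal D(\beta):\ \|\beta\|_0\le K,\ \|\beta-\beta^*\|_2\ge\varepsilon\}>0.$$

*Hence the estimator in (6) is consistent as $n\to\infty$ with $p$ and the law fixed.*

*(b) Suppose $\pi=P(\zeta^*\ge\tau)>0$ for some $\tau>a_-$. Suppose also that, for some $\theta>0$ and all $2K$-sparse $d$,*

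$$P\big(|(x-x')^\top d|\ge\theta\|d\|_2\ \big|\ \zeta^*\ge\tau,\ \zeta'^*\ge\tau\big)\ge\theta. \tag{7}$$

*Let $w(s)=\sup_{a\le\tau}\{\sqrt{F(a)}-\sqrt{F(a-s)}\}^2$. Then every $K$-sparse $\beta$ satisfies*

$$\mathcal D^2(\beta)\ge\frac{\pi\theta}8\,w(\theta\|\beta-\beta^*\|_2).$$

*Consequently, if $w(\theta\min_{\beta_j^*\ne0}|\beta_j^*|)>CK\log(np)/(n\pi\theta)$, then (6) implies $\operatorname{supp}(\hat\beta)\supseteq\operatorname{supp}(\beta^*)$. The supports are equal when $K=\|\beta^*\|_0$.*

## 5 Adaptive AFT-RCS

Suppose only an upper bound $Q$ on $K$ is known. Let $N_k=\lceil C_0k\log(np)\rceil$, and assume $N_Q\le n$. Let $\Psi_k$ be the criterion built from $\mathcal C_k^*$ and $N_k$ blocks. Let $C_1$ be the universal constant of Lemma 6 in the Appendix. We use a rule of Lepski's type.

> **Algorithm 2 (Adaptive AFT-RCS)**
>
> Find the least $k\le Q$ for which some $(v,H)\in\mathcal C_k^*$ has $\Psi_j(v)\le C_1$ for all $k\le j\le Q$. Output this $v$, or zero if there is none.

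**Theorem 5.** *Assume (C1), and let $K=\max(1,\|\beta^*\|_0)\le Q$. With probability at least $1-C(np)^{-K}$, the output of Algorithm 2 has at most $K$ nonzero entries and satisfies (6).*

## 6 Examples

**Short follow-up.** For every $\tau>a_-$ we have $w(s)\ge c_{f,\tau}\min(s^2,1)$. Under (7), the $\ell_2$ error is therefore $O(\sqrt{K\log(np)/(n\pi)})$ once this quantity is small, with a constant depending on $f,\tau,\theta$. The covariates need no moments, and the upper tail of the failure time need never be observed.

**Threshold models.** Suppose $F(a_-+s)\asymp s^\alpha$ as $s\downarrow0$, with $1\le\alpha<2$. Taking $a=a_-+s$ gives $w(s)\gtrsim s^\alpha$. Under (7), the same estimator has error $O(\{K\log(np)/(n\pi)\}^{1/\alpha})$. Pareto lifetimes have $\alpha=1$.

**Identification through censored subjects.** Let $p=1$, let $\epsilon$ be standard exponential, and let $x$ be uniform on $\{0,\pm1\}$. Subjects with $x=0$ are uncensored. Those with $x=\pm1$ have $\zeta^*\le0$ and $P(\zeta^*\ge-s\mid x)\asymp s^\gamma$ for small $s$, where $\gamma>0$.

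Every observed failure has $x=0$, so the Kaplan–Meier weighted design matrix is zero. Yet inequality (F.1) below gives $\mathcal D^2(\beta)\gtrsim\min(1,|\beta-\beta^*|^{1+\gamma})$. The estimator converges at rate $(\log n/n)^{1/(1+\gamma)}$.

## 7 Conclusion

With independent log-concave errors, the sparse AFT model admits a parametric error bound for every design and censoring law. The nonconvexity caused by censoring and by the unknown error density can be overcome in polynomial time.

Three limitations remain. The search over supports is exponential in $K$, and such a cost appears unavoidable for arbitrary designs even in Gaussian regression (Zhang, Wainwright and Jordan, 2014). The polynomial running time has high degree, and we make no claim of practical speed. In low dimension, we do not know whether the factor $\log n$ can be removed.

## Appendix

### A Proof of Lemma 1

Projecting $b$ onto $\mathcal M_A$ changes neither the residual differences nor $\langle U,b\rangle$. So the cell is nonempty, and it contains no line. For $y\in\mathbb R^n$, put

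$$W(y)=\sum_{i<n}(H_i-H_{i-1})\sum_{j>i}(y_{(j)}-y_{(i)}). \tag{A.1}$$

The map $b'\mapsto W(e(b'))$ is affine with gradient $U$ and is nonnegative on the cell.

At a point that is not a vertex, choose a nonzero $d\in\mathcal M_A$ that preserves the active constraints and has $\langle U,d\rangle\le0$. If this inequality is strict, moving along $d$ must meet a new constraint, since $W\ge0$. Otherwise one of $\pm d$ meets a new constraint. At most $K$ such moves reach a vertex.

A vertex $v$ is the minimum-norm solution in $\mathbb R^A$ of at most $K$ equations $e_i(v)=e_j(v)$. Call these pairs $(i,j)$ its *defining pairs*. There are at most $n^{2K}$ choices of them.

The order at $b$ is obtained by sorting $e_i(v)$, breaking ties first by $x_i^\top(v-b)$ and then by index. This *tie rule* is determined by the signs of $\binom n2$ linear forms on $\mathbb R^A$. It therefore belongs to a set of at most $(2\binom n2+1)^K\le n^{2K}$ rules that depends only on $A$ and the covariates. Hence $|\mathcal C_K^*|\le64n^5(p+1)^Kn^{4K}$. ∎

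### B Proof of Theorem 1

The function $\rho$ is nonnegative and nondecreasing. Let $\tilde\nu$ be the right derivative of $\tilde L$, and put $\omega=(1+z)\tilde\nu(z)$. Then $\tilde\lambda'=\omega\lambda$ almost everywhere on $(a_-,a_+)$. The function $\kappa=\tilde\lambda-\omega$ is the value at $-1$ of a tangent line to $\tilde L$, so it is nondecreasing.

For $q\in(a_-,a_+)$, define

$$D^q(a)=\int_q^a\{\tilde\lambda(t)-\tilde\lambda(q)\}\,dt\ge0,\qquad B^q(a)=D^q(a)+\omega(q)(a-q).$$

*Step 1: a pointwise bound.* We claim that

$$\lambda(a)e^{-B^q(a)}\le\rho(a)+\tilde\lambda(q),\qquad a\in(a_-,a_+). \tag{B.1}$$

Let $\Theta=\lambda e^{-B^q}-\rho$. It is locally Lipschitz, $\Theta(q)=\tilde\lambda(q)$, and

$$\Theta'=\rho'\,(e^{-B^q}-1)+\lambda e^{-B^q}\{\kappa(q)-\kappa\}\quad\text{almost everywhere}.$$

There are three cases.

- To the right of $q$ we have $B^q\ge0$, so $\Theta'\le0$.
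- If $a<q$ and $B^q(a)\ge0$, then $\Theta(a)\le\tilde\lambda(a)\le\tilde\lambda(q)$.
- If $a<q$ and $B^q(a)<0$, convexity gives $B^q\le0$ on $[a,q]$, so $\Theta'\ge0$ there.

This proves (B.1).

*Step 2: an identity.* Let $\tilde\Lambda(a)=\int_{-\infty}^a\tilde\lambda$. If $\hat S_i<1$, choose $q_i$ with $S(q_i)=\hat S_i$ and put $D_i=D^{q_i}$. If $\hat S_i=1$, put $q_i=a_-$ and $D_i=\tilde\Lambda$. In both cases

$$D_i(a)=\tilde\Lambda(a)-H_ia+k_i\ge0$$

for constants $k_i$ with $k_0=0$.

With $r_i=n-i+1$, set $B_i=r_iD_{i-1}-(r_i-1)D_i$ for $i<n$, and $B_n=D_{n-1}$. The coefficient of $y_i$ in (A.1) is $r_iH_{i-1}-(r_i-1)H_i$ for $i<n$, and $H_{n-1}$ for $i=n$. The constants $k_i$ telescope, so

$$W(e^*)=\sum_i\{\tilde\Lambda(e_i^*)-B_i(e_i^*)\}.$$

Also $W(e)=\sum_i\int_{-\infty}^{e_i}H$ and $e_i^*=e_i+u_i$. Therefore

$$\langle U,v-\beta^*\rangle=W(e)-W(e^*)=\sum_iB_i(e_i^*)+\sum_i\int_{-\infty}^{e_i}\{H(t)-\tilde\lambda(t+u_i)\}\,dt .$$

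*Step 3: bounding $B_i$.* If $\delta_i=0$ or $i=n$, then $B_i=D_{i-1}\ge0$.

Now let $\delta_i=1$ and $i<n$. Since $\partial_q\{S(q)D^q(a)\}=-f(q)B^q(a)$, the Kaplan–Meier recursion gives

$$(\hat S_{i-1}-\hat S_i)B_i(a)=\hat S_{i-1}D_{i-1}(a)-\hat S_iD_i(a)\ge\int_{q_{i-1}}^{q_i}B^q(a)f(q)\,dq .$$

This is an equality if $q_{i-1}>a_-$. If $q_{i-1}=a_-$, use $S(q)D^q(a)\le\tilde\Lambda(a)$ for $q<a$ and let $q\downarrow a_-$.

The interval $(q_{i-1},q_i)$ has probability $\hat S_{i-1}-\hat S_i$, and $\tilde\lambda(q)\le H_i$ on it. So (B.1) gives $B_i(a)\ge\log[\lambda(a)/\{\rho(a)+H_i\}]$, and (5) follows. ∎

### C Auxiliary lemmas

We use the standard exponential supermartingale inequality for counting processes (Brémaud, 1981, Section VI.2). Suppose subjects have independent failure times with hazards $\lambda_i$, fixed censoring times, and exit times $e_i$. Let $\theta_i\ge0$ be predictable, with $\int_{-\infty}^{e_i}\theta_i\lambda_i<\infty$ almost surely. Then, with probability at least $1-e^{-s}$,

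$$\sum_i\delta_i\log\theta_i(e_i)\le\sum_i\int_{-\infty}^{e_i}(\theta_i-1)\lambda_i\,dt+s. \tag{C.1}$$

Let $\nu$ be the right derivative of $L$, and let $L_0=L(2^{-J})$. In this section we assume (1) and

$$\nu(z)\in\{0\}\cup[2^{-2J}L_0,\infty)\qquad\text{for }z\ge2^{-J}. \tag{C.2}$$

Appendix D removes (C.2).

Define $\tilde L=L$ on $[0,2^{-J}]$. For each $k\ge-J$, continue it affinely on $[2^k,2^{k+1}]$. Its slope there is the largest element of $\{0\}\cup\{2^jL_0:j\in\mathbb Z\}$ not exceeding $\nu(2^{k+1})$.

Then $\tilde L$ satisfies the hypotheses of Theorem 1. Since $\nu(2^{k+1})\le2^JL_0$, the restriction $\ell^*$ of $\tilde L/L_0$ belongs to $\mathcal L$. Multiplying a score by a positive constant changes neither the cuts nor (4). So for candidates with score $\ell^*$ we compute $U$ and $H$ from $\tilde L$. Put $\chi=\sqrt{\tilde\lambda}$.

Consider finitely many subjects with exit times $e_i$, shifts $u_i$ and risk sets $\mathcal R(t)$. Define

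$$V(\varphi)=\int\min_{y\in\mathbb R}\sum_{i\in\mathcal R(t)}\{\varphi(t+u_i)-y\}^2dt=\int\frac{\sum_{i,j\in\mathcal R(t)}\{\varphi(t+u_i)-\varphi(t+u_j)\}^2}{2|\mathcal R(t)|}\,dt .$$

**Lemma 2.** *We have $\lambda\le4\tilde\lambda$ and $V(\sqrt\lambda)\le CV(\chi)$.*

*Proof.* By construction, $\tilde\nu(z)\ge\nu(2z)/2$ and $\tilde L(0+)=L(0+)$. Integration gives $\tilde L\ge L/4$.

Since $\mathcal R(t)\subseteq\mathcal R(t-s)$ for $s\ge0$, the first formula for $V$ gives

$$V(\varphi(\cdot-s))\le V(\varphi),\qquad s\ge0. \tag{C.3}$$

Let $I_k=\{a:2^k\le z(a)\le2^{k+1}\}$ and $\varphi_k(a)=|I_k\cap(-\infty,a]|$. Because

$$|I_k|=\int_{2^k}^{2^{k+1}}\frac{dz}{(1+z)L(z)}\le2|I_{k-1}|,$$

two right translates of $I_{k-1}$ cover $I_k$. So (C.3) gives $V(\varphi_k)\le4V(\varphi_{k-1})$.

For $k\ge-J$, put $\gamma_k=\nu(2^k)(1+2^k)\sqrt{L(2^k)}$. Using $z'=(1+z)\lambda$ and $L(2z)\le2L(z)$, we find

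$$(\sqrt\lambda)'\le2\gamma_k\ \text{ on }I_k,\qquad \chi'\ge\gamma_k/12\ \text{ on }I_{k-1}.$$

Let $\Delta$ denote the increment over an interval $[a',a]$. The second bound gives $\sum_k\gamma_k\Delta\varphi_{k-1}\le12\Delta\chi$. Since $\sqrt\lambda=\chi$ to the left of $I_{-J}$, the first gives

$$\Delta\sqrt\lambda\le\Delta\chi+2\sum_{k\ge-J}\gamma_k\Delta\varphi_k .$$

For all but the first two nonzero terms of this sum, $I_{k-1}\subseteq[a',a]$, and hence $\Delta\varphi_k\le2\Delta\varphi_{k-1}$. Therefore

$$(\Delta\sqrt\lambda)^2\le C(\Delta\chi)^2+C\sum_k\gamma_k^2(\Delta\varphi_k)^2 .$$

The second formula for $V$ now yields

$$V(\sqrt\lambda)\le CV(\chi)+4C\sum_k\gamma_k^2V(\varphi_{k-1}).$$

The last sum is at most $144V(\chi)$, because $\sum_k\gamma_k^2(\Delta\varphi_{k-1})^2\le144(\Delta\chi)^2$. ∎

**Lemma 3.** *Let $(e_i,\varphi_i)$, $i\le m$, be i.i.d. copies of $(e,\varphi)$, where $e$ is real and $\varphi$ is square integrable on $(-\infty,e]$. For $s\ge1$, with probability at least $1-e^{-s}$, every measurable function $h$ satisfies*

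$$m\,E\min\Big\{1,\int_{-\infty}^e(\varphi-h)^2\Big\}\le C\Big\{\sum_i\int_{-\infty}^{e_i}(\varphi_i-h)^2+s\Big\}.$$

*The expectation is over $(e,\varphi)$ only.*

*Proof.* We may assume $m'=\lfloor m/2\rfloor>32s$, since otherwise the claim is trivial. Take two disjoint groups of $m'$ subjects, with risk counts $r_1(t)$ and $r_2(t)$. Put $y(t)=P(e\ge t)$ and $\mathcal T=\{t:m'y(t)\ge32s\}$. This is a left half-line, and $P(e\notin\mathcal T)\le32s/m'$.

Represent $1\{e_i\ge t\}$ as the indicator that a uniform variable is at most $y(t)$. Chernoff's bound at the levels $2^j\cdot32s/m'$, $j\ge0$, shows that with probability at least $1-e^{-s}/2$,

$$r_1\ge m'y/4\quad\text{and}\quad r_2\le4m'y\qquad\text{on }\mathcal T.$$

Let $\bar\varphi(t)$ be the mean of $\varphi_i(t)$ over the first group's risk set, or zero if that set is empty. Put

$$\xi=\min\Big\{1,\int_{\mathcal T\cap(-\infty,e]}(\varphi-\bar\varphi)^2\Big\}.$$

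Given the first group, the second group's values $\xi_i$ are i.i.d. in $[0,1]$, and $Ee^{-\xi}\le e^{-E\xi/2}$. So $m'E\xi\le2\sum\xi_i+2(s+1)$ with probability at least $1-e^{-s-1}$.

Neither event involves $h$. On both, take any $h$ and let $\Sigma=\sum_i\int_{-\infty}^{e_i}(\varphi_i-h)^2$. Jensen's inequality gives $\int_{\mathcal T}r_1(\bar\varphi-h)^2\le\Sigma$. Hence

$$m'\int_{\mathcal T}y(\bar\varphi-h)^2\le4\Sigma,\qquad \sum\xi_i\le2\Sigma+2\int_{\mathcal T}r_2(\bar\varphi-h)^2\le34\Sigma .$$

The expectation in the lemma is at most $P(e\notin\mathcal T)+2E\xi+2\int_{\mathcal T}y(\bar\varphi-h)^2$, which proves the claim. ∎

**Lemma 4.** *Let $h\ge0$ be square integrable on $\mathbb R$, and let $u=x^\top(\beta-\beta^*)$. Then*

$$\mathcal D^2(\beta)\le5\,E\min\Big\{1,\int_{-\infty}^{e(\beta)}\{\sqrt{\lambda(t+u)}-h(t)\}^2dt\Big\}.$$

*Proof.* The hazard $\lambda_2=h^2+1\{t>M\}$ defines a density $g$. Replacing $h$ by $\sqrt{\lambda_2}$ changes the expectation by at most $P(e(\beta)>M)$, which vanishes as $M\to\infty$. So it suffices to treat $\sqrt{\lambda_2}$.

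Condition on $(x,\zeta)$. Put $\lambda_1=\lambda(\cdot+u)$ and $b=\zeta-x^\top\beta$. Let $S_1,S_2$ be the two survival functions, and let $\xi(t)=\int_{-\infty}^t(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$. The squared Hellinger distance between the two laws censored at $t$ is

$$d_t^2=\tfrac12\int_{-\infty}^t\sqrt{S_1S_2}\,d\xi .$$

Let $\tau$ be the smaller of $b$ and the first time at which $\xi=1$. The conditional expectation in the lemma equals $\eta=\int_{-\infty}^\tau S_1\,d\xi$.

For $t\le\tau$ we have $(\sqrt{S_1}-\sqrt{S_2})^2\le2d_\tau^2$, so $\sqrt{S_1S_2}\le\frac32S_1+d_\tau^2$. Thus $d_\tau^2\le\frac34\eta+\frac12d_\tau^2$, that is, $d_\tau^2\le\frac32\eta$.

If $\tau<b$, then $S_1(\tau)\le\eta$, and $d_b^2\le d_\tau^2+\sqrt{S_1S_2}(\tau)\le5\eta$. Averaging over $(x,\zeta)$ completes the proof. ∎

Define the error of a candidate on a new subject by

$$\operatorname{err}(v,H)=E\min\Big\{1,\int_{-\infty}^{e(v)}\big\{\chi(t+x^\top(v-\beta^*))-\sqrt{H(t)}\big\}^2dt\Big\}.$$

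**Lemma 5.** *Let $s\ge K\log(np)$. With probability at least $1-e^{-s}$, every candidate in $\mathcal C_K^*$ with score $\ell^*$ satisfies*

$$\langle U,v-\beta^*\rangle\ge c\,n\operatorname{err}(v,H)-Cs .$$

*Proof.* Fix a support, a list of defining pairs, a tie rule, and two further indices. There are at most $(np)^{CK}$ such choices. Let $\mathcal E$ be the set of at most $2K+2$ indices involved. The vector $v$ depends only on the subjects in $\mathcal E$. Put

$$e_i=e_i(v),\quad u_i=x_i^\top(v-\beta^*),\quad \lambda_i(t)=\lambda(t+u_i),\quad \mu_i(t)=\rho(t+u_i)+H(t).$$

For $s'\ge1$, each of the following three bounds fails with probability at most $e^{-s'}$.

(i) Condition on all $(x_i,\zeta_i)$ and on the errors in $\mathcal E$. Then $v$ and the tie rule are fixed, and $H$ is predictable. Apply (C.1) with $\theta_i=\sqrt{\mu_i/\lambda_i}$, taken to be one where $\lambda_i=0$. This gives

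$$\sum_{i\notin\mathcal E}\Big\{\delta_i\log\frac{\lambda_i(e_i)}{\mu_i(e_i)}+\int_{-\infty}^{e_i}(\mu_i-\lambda_i)\Big\}\ge\sum_{i\notin\mathcal E}\int_{-\infty}^{e_i}(\sqrt{\lambda_i}-\sqrt{\mu_i})^2-2s'. \tag{C.4}$$

Moreover, almost surely no failure outside $\mathcal E$ is tied with another exit.

(ii) Since $\rho\le3\tilde\lambda$, we have $(\sqrt{\lambda_i}-\sqrt{\mu_i})^2\ge\{\chi(t+u_i)-\sqrt H\}^2/16$. Apply Lemma 3 conditionally on the subjects in $\mathcal E$. It shows that the sum on the right of (C.4) is at least $c(n-|\mathcal E|)\operatorname{err}(v,H)-s'$.

(iii) Put $\vartheta_i=\log[2n/\{F(\epsilon_i)S(\epsilon_i)\}]$. Since $Ee^{\vartheta_i/2}\le C\sqrt n$, Markov's inequality gives $\sum_{i\in\mathcal E}\vartheta_i\le2s'+CK\log n$.

With $s'=Cs$, all three bounds hold for all choices with probability at least $1-e^{-s}$. The union over tie rules is needed only in (i), where the covariates are fixed.

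Now take any candidate with score $\ell^*$ and label the subjects in its order. Choose the two further indices to be its first failure, if there is one, and its last subject. We compare (5) with (C.4).

Concavity gives $H_i/\lambda(\epsilon_i)\le L(n)/L(z(\epsilon_i))\le1+n/z(\epsilon_i)$. So each subject in $\mathcal E$ contributes at least $-\vartheta_i$ to (5).

For a failure $i\notin\mathcal E$, we have $i<n$ and $H(e_i)=H_{i-1}>0$. Replacing $H_i$ by $H_{i-1}$ in its logarithmic term costs at most $\log(H_i/H_{i-1})$. These costs telescope to at most $\log\{\tilde L(n)/\tilde L(1/n)\}\le2\log n$.

What remains of (5) is the left side of (C.4). Combining (i), (ii) and (iii) proves the lemma. ∎

Call a candidate *good* if it has score $\ell^*$ and $m\operatorname{err}(v,H)\le1/20$.

**Lemma 6.** *Condition on the first half of the sample. Fix a good candidate $(v_0,H_0)$, any candidate $(v,H)$, and any $\beta$. In one block, each of the inequalities*

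$$Z(v_0;v,H)\le C_1,\qquad Z(\beta;v_0,H_0)\ge c\,m\,\mathcal D^2(\beta)-C$$

*holds with probability at least $0.85$, where $C_1$ is universal.*

*Proof.* Let $\Xi$ be the sum over the block of the integrals in the definition of $\operatorname{err}(v_0,H_0)$, without truncation at one. Then $P(\Xi\ge1)\le m\operatorname{err}(v_0,H_0)\le1/20$. We apply (C.1) conditionally on the block's $(x_i,\zeta_i)$, and use $e^{-3}<1/20$.

*Upper bound.* Work with the residuals at $v_0$, and take $\theta_i=\sqrt{1+\bar\psi_i/32}=1+\alpha_i$. Over a risk set, $\sum\bar\psi_i=0$, so $\sum\alpha_i=-\frac12\sum\alpha_i^2$. Write $\sqrt{\lambda_i}=y+d_i$, where $y$ is the risk-set mean. Since $|\alpha_i|\le1$,

$$\sum\lambda_i\alpha_i=-\tfrac12y^2\sum\alpha_i^2+2y\sum d_i\alpha_i+\sum d_i^2\alpha_i\le3\sum d_i^2 .$$

By (C.1), $Z\le6V(\sqrt\lambda)+6$ with probability at least $0.95$. Lemma 2 gives $V(\sqrt\lambda)\le CV(\chi)\le C\Xi$, which proves the first claim.

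*Lower bound.* Work with the residuals at $\beta$, and write $\chi_i(t)=\chi(t+u_i)$. A shift of the time variable shows that $\Xi=\sum_i\int_{-\infty}^{e_i}(h_i-\chi_i)^2$.

Take $\theta_i=(1+\bar\psi_i/32)^{-1}$ in (C.1). Use $1-(1+y)^{-1}\ge y-2y^2$ for $|y|\le1/2$, apply Jensen's inequality to $\bar\psi_i^2$, and symmetrize in $i,j$. With probability at least $0.95$,

$$Z\ge\frac1{32}\int\frac1{2|\mathcal R(t)|}\sum_{i,j\in\mathcal R(t)}\Big\{(\lambda_i-\lambda_j)\psi_{ij}-\frac{\lambda_i+\lambda_j}{16}\psi_{ij}^2\Big\}dt-3. \tag{C.5}$$

Put $\psi^0_{ij}=(\chi_i-\chi_j)/(\chi_i+\chi_j)$ and $\varepsilon_{ij}=\max(|h_i-\chi_i|,|h_j-\chi_j|)$. Then

$$(\chi_i+\chi_j)|\psi_{ij}-\psi_{ij}^0|=\frac{2|h_i\chi_j-h_j\chi_i|}{h_i+h_j}\le2\varepsilon_{ij}.$$

The final bound also holds if $h_i+h_j=0$.

Since $\rho$ and $\chi$ are both nondecreasing, $(\lambda_i-\lambda_j)\psi^0_{ij}\ge(\chi_i-\chi_j)^2$. Together with $\sqrt{\lambda_i}\le2\chi_i$, this gives

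$$(\lambda_i-\lambda_j)\psi_{ij}\ge(\chi_i-\chi_j)^2-4\varepsilon_{ij}|\sqrt{\lambda_i}-\sqrt{\lambda_j}|,$$

$$(\lambda_i+\lambda_j)\psi_{ij}^2\le8(\chi_i-\chi_j)^2+32\varepsilon_{ij}^2 .$$

By Cauchy–Schwarz and Lemma 2, the integral in (C.5) is at least

$$\tfrac12V(\chi)-4\{\Xi\,V(\sqrt\lambda)\}^{1/2}-2\Xi\ \ge\ cV(\sqrt\lambda)-C\Xi .$$

Finally, let $h(t)$ be the risk-set mean of $\sqrt{\lambda_i(t)}$, or zero if the risk set is empty. It is square integrable, since $\int h^2\le\sum_i\int_{-\infty}^{e_i}\lambda_i$. Lemmas 3 and 4, with $s=3$, give $m\mathcal D^2(\beta)\le C\{V(\sqrt\lambda)+1\}$ with probability at least $0.95$. Intersecting the three events proves the second claim. ∎

### D Proof of Theorem 2

First assume (1) and (C.2).

*Step 1: the list contains a good candidate.* We show that on $\mathcal G$, some stored candidate with score $\ell^*$ has

$$\langle U,v-\beta^*\rangle<1. \tag{D.1}$$

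For the exhaustive version, apply Lemma 1 with $b=\beta^*$.

Otherwise, consider the run with score $\ell^*$ on a support $A\supseteq\operatorname{supp}(\beta^*)$, and let $d=|A|$. Suppose (D.1) fails throughout this run. Then $U$ never vanishes on $A$, and Lemma 1 gives $\langle U,b-\beta^*\rangle\ge1$ at every center $b$.

Since $H_{n-1}\le L(n-1)\le n\|f\|_\infty$, we have $\|U\|_2\le R$. So every cut retains the ball of radius $1/R$ about $\beta^*$ in $\mathbb R^A$, and this ball lies in the initial one. A central cut multiplies the ellipsoid's volume by at most $e^{-1/(2d+2)}$ (Grötschel, Lovász and Schrijver, 1988, Chapter 3). Thus at most $4d(d+1)\log R\le8K^2\log R$ cuts are possible, a contradiction.

Apply Lemma 5 with $s=c_1N$. The candidate in (D.1) has $m\operatorname{err}(v,H)\le Cc_1$. Choose the universal constant $c_1$ so that this is at most $1/20$, and take $C_0\ge1/c_1$.

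*Step 2: selection.* By Hoeffding's inequality, each bound of Lemma 6 holds for the median over blocks except with probability $e^{-N/5}$. Take a union over pairs in $\mathcal C_K^*$, a set that depends only on the first half of the sample. For large $C_0$, the total failure probability is at most $2|\mathcal C_K^*|^2e^{-N/5}\le e^{-N/10}$.

Outside the exceptional events, a good stored candidate $(v_0,H_0)$ yields

$$c\,m\,\mathcal D^2(\hat\beta)-C\le\Psi(\hat\beta)\le\Psi(v_0)\le C_1 .$$

Since $m\ge n/(2N)$, the theorem follows under (C.2).

*Step 3: removing (C.2).* Let $z_*=\inf\{z\ge2^{-J}:\nu(z)<2^{-2J}L_0\}$. If $z_*=\infty$, then (C.2) holds. Otherwise choose $a_*$ with $z(a_*)=z_*$, and let $f_1$ be the density with hazard $\lambda_1(a)=\lambda(\min(a,a_*))$.

This density satisfies (1) and (C.2), with $L_1(z)=L(\min(z,z_*))\le L(z)$. Steps 1 and 2 therefore apply to it, with the same event $\mathcal G$.

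On the support of $f$, we have $f/f_1\le\lambda/\lambda_1\le1+z/n^2$. Also $E_f\sqrt{z(\epsilon)}=\int_0^1\sqrt{q/(1-q)}\,dq<2$. Hence

$$E_{f_1}(f/f_1)^{3/2}=E_f(f/f_1)^{1/2}\le1+2/n .$$

Jensen's inequality gives $d_H^2(f,f_1)\le2/n$, so the losses $\mathcal D$ for $f$ and $f_1$ differ by at most $\sqrt{2/n}$. Hölder's inequality gives $P_f(B)\le e^3P_{f_1}(B)^{1/3}$ for every event $B$ determined by the $2n$ subjects. This transfers the result to $f$. Enlarging $C_0$ gives the probability stated for (6). ∎

*Proof of Remark 1.* At $\beta^*$, all subjects at risk have the same hazard, whatever the error density. Since $\sum\bar\psi_i=0$, inequality (C.1) with $\theta_i=1+\bar\psi_i/32$ gives $P(Z>3)\le e^{-3}$. Hoeffding's inequality and a union bound over $\mathcal C_K^*$ give the coverage claim. The exclusion claim follows from Step 1, the second bound of Lemma 6 applied to the median, and Step 3.

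For (b), Cauchy–Schwarz bounds the probability of an event $B$ under the new law by $(1+\chi^2)^nP(B)^{1/2}$, where $\chi^2$ here denotes the divergence. ∎

### E Proof of Theorem 3

(a) Choose $g$ with $d_H^2(P_{\beta^*,f},P_{\beta,g})\le1/(16n)$. The two sample laws have squared Hellinger distance at most $1/8$, and hence total variation distance at most $1/2$. Le Cam's two-point argument gives the claim.

(b) Let $\sigma^2$ be the variance of $f$. Log-concavity gives $\|f\|_\infty\le1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). So the entropy of $f$ is at least $\log\sigma$.

Use no censoring. Let $x\sim N(0,I_p)$ with probability $\gamma=\min\{1/2,c_2K\log(p/K)/n\}$, and let $x=0$ otherwise. The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) gives $M$ vectors that are $K$-sparse, have norm $\sigma$, and lie at mutual distance at least $\sigma/\sqrt2$, with $\log M\ge cK\log(p/K)$.

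Draw $\beta^*$ uniformly from these vectors. Given $x\ne0$, the variance of $Y$ is $2\sigma^2$. The Gaussian maximum-entropy bound shows that one observation carries mutual information at most $2\gamma$. For small $c_2$ and $p\ge CK$, Fano's inequality gives $\|\hat\beta-\beta^*\|_2\ge\sigma/3$ with probability at least $1/2$.

Take any $\beta$ with $\|\beta-\beta^*\|_2\ge\sigma/3$, and let $u\sim N(0,\|\beta-\beta^*\|_2^2)$. For every $g$,

$$d_H^2(P_{\beta^*,f},P_{\beta,g})=(1-\gamma)d_H^2(f,g)+\gamma E\,d_H^2(f(\cdot+u),g)\ge\frac\gamma2E\,d_H^2(f,f(\cdot+u)).$$

By Chebyshev's inequality, some interval of length $\sigma/3$ has probability at least $1/16$ under $f$. So $f$ and $f(\cdot+u)$ have total variation distance at least $1/16$ whenever $|u|\ge\sigma/3$. That event has probability at least $0.3$, and therefore $\mathcal D^2(\beta)\ge c\gamma$. ∎

### F Proof of Theorem 4

For two independent subjects, put $u=x^\top(\beta-\beta^*)$, $s=(u-u')_+$, and

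$$\varpi=\sup_{a\le\min(\zeta^*,\,\zeta'^*+s)}\{\sqrt{F(a)}-\sqrt{F(a-s)}\}^2 .$$

Fix $g$ with distribution function $G$. Let $d^2$ and $d'^2$ be the two subjects' conditional squared Hellinger distances.

Suppose $s>0$ and $a$ is in the range above. Both subjects are followed up to the residual time $t=a-u$. They fail by that time with probabilities $F(a)$ and $F(a-s)$, whereas $(\beta,g)$ assigns probability $G(t)$ to both. Hence $d^2+d'^2\ge\varpi/4$.

Let $B$ be any event determined by $(x,\zeta)$, with $P(B)>0$. Multiplying by $1_B1_{B'}1\{s>0\}$ and using symmetry gives

$$\mathcal D^2(\beta)\ge\frac{E(\varpi1_B1_{B'})}{4P(B)}. \tag{F.1}$$

For (b), take $B=\{\zeta^*\ge\tau\}$. On $B\cap B'$ we have $\varpi\ge w(s)$. By (7) and symmetry, $s\ge\theta\|\beta-\beta^*\|_2$ with conditional probability at least $\theta/2$. This proves the inequality. Omitting a true variable forces $\|\hat\beta-\beta^*\|_2\ge\min_{\beta_j^*\neq0}|\beta^*_j|$, which proves the support claim.

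For (a), let $\Gamma(\beta-\beta^*)=E\varpi$, so that $\mathcal D^2\ge\Gamma/4$. Since $\sqrt F$ is uniformly continuous, $\Gamma$ is continuous. It is also nondecreasing along rays from zero. By compactness, it suffices to show that $\Gamma>0$ at every nonzero $2K$-sparse vector.

Suppose $\Gamma(\beta-\beta^*)=0$. The event $\{\zeta^*>a_-\}$ has positive probability. Pairing two subjects from it shows that $u$ equals a constant $u_0$ almost surely on this event. Pairing one such subject with one outside it shows that $\zeta^*+u_0-u\le a_-$ almost surely on $\{\zeta^*\le a_-\}$.

Under $(\beta,f(\cdot+u_0))$, subjects of the first kind therefore have their true law. Subjects of the second kind are always censored, as they are under the truth. The two laws coincide, so identifiability gives $\beta=\beta^*$. ∎

### G Proof of Theorem 5

By Step 3 of Appendix D, we may assume (C.2). Step 1 gives a candidate $(v_0,H_0)\in\mathcal C_K^*$ that is good for $N_K$ blocks, except with probability $e^{-cN_K}$. For $j\ge K$, it belongs to $\mathcal C_j^*$ and is good for $N_j$ blocks, since those blocks are no larger.

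Step 2 holds for all $K\le j\le Q$ except with probability $\sum_{j\ge K}e^{-N_j/10}\le Ce^{-cN_K}$. On that event, $\Psi_j(v_0)\le C_1$ for all these $j$, so Algorithm 2 stops at some $k\le K$. Its output is $K$-sparse and satisfies

$$c\lfloor n/N_K\rfloor\,\mathcal D^2(\hat\beta)-C\le\Psi_K(\hat\beta)\le C_1 .$$

This is (6). ∎
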